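# A Short Proof of the Proportional Veto Principle for Approval Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern, Procaccia, and Suksompong considered the single-winner rule that gives weight $1/(1-f)$ to a voter who approves an $f$-fraction of the candidates. They showed that it attains the best possible flexible-voter representation guarantee at every threshold, and that no other nonnegative, nonzero weight function of $f$ does so, up to scaling. We give short, self-contained proofs of these results and of their formula for the guarantee of any such weight function. We keep their averaging inequality and replace their asymptotic constructions by exact ones, using the fact that any candidate with an above-average score becomes the winner once the ballots are rotated. We also shorten the analysis of their multi-winner algorithm, for any fixed committee size and approval target.

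## 1 Introduction

A voting rule should not impose a candidate on a large group of voters who would accept almost any other. For ranked ballots, Moulin [1981] made this requirement precise through the *proportional veto principle*, under which the number of candidates that a group can block grows with its size.

Halpern, Procaccia, and Suksompong [2025], henceforth HPS, carried the principle over to approval ballots under the name *flexible-voter representation (FVR)*. Call a voter *$s$-flexible* if she approves at least an $s$-fraction of the candidates. The guarantee $\mathrm{FVR}(R,s)$ of a rule $R$ is the worst-case share of the electorate that is $s$-flexible and yet disapproves the winner. The main theorem of HPS says that this share cannot be pushed below $1-s$, and that a single rule $R_{\mathrm{OPT}}$ achieves exactly $1-s$ for all $s\in(0,1)$. They complete the theorem by determining the guarantee of every scoring rule and showing that $R_{\mathrm{OPT}}$ is the only optimal one.

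Most of the work in their proofs goes into worst-case instances. Approvals are spread nearly evenly, the rounding errors are bounded, and the instance is enlarged until the errors no longer matter. We show that this work can be avoided. A winner always has at least the average score, and conversely, a candidate with more than the average score can be made the winner without changing the share of flexible voters who oppose it. Both directions of the analysis therefore come down to the sign of one sum.

### 1.1 Overview of Results

Section 2 treats single-winner voting, with arbitrary numbers of voters and candidates and arbitrary tie-breaking. The main theorem (Theorems 2.1 and 2.2) follows from one cyclic instance and one displayed inequality. A rotation lemma then yields the guarantee of every scoring rule with a nonnegative, nonzero weight function (Theorem 2.4) and the uniqueness of $R_{\mathrm{OPT}}$ among these rules (Theorem 2.5). No proof in that section contains a floor, a ceiling, or an error term.

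Section 3 treats committees of size $k$, where a voter is satisfied if she approves at least $t$ members. For any fixed $t\le k$ and more than $k$ candidates, we reprove that the sequential algorithm of HPS is optimal for all $s$. We do not revisit their two multi-winner incompatibility results.

The table compares the arguments, using the theorem numbers of HPS.

| Result of HPS | Their argument | Argument here |
|---|---|---|
| Lower bound $1-s$ (2.2), needed for 2.5 | Nearly balanced instance, limits in $n$ and $m$ | Cyclic intervals |
| Tightness for scoring rules (2.3, 2.4, 2.6) | Nearly balanced instances, estimates of the rivals' scores | One rotation, no rival's score computed |
| Uniqueness (2.7) | Positivity of weights, then pairwise comparison | One chain of inequalities |
| Sequential algorithm (3.4) | Cancellation in sums over committees | One swap of two candidates |

### 1.2 Additional Discussion

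The upper bounds rest on comparing the winner with the average candidate. This step was already short, and we take it from the proof of Theorem 2.6 of HPS. Our savings are in the other steps. HPS also use an exactly symmetric instance for their multi-winner lower bound, whose case $k=1$ recovers the bound $1-s$; our cyclic instance is a smaller version of it.

Symmetrizing a profile by permuting candidates is a classical device in the theory of scoring rules [Young, 1975]. For ranked ballots, tight majority and veto quotas of scoring rules were studied by Baharad and Nitzan [2002] and by Kondratev and Nesterov [2020]. What we add is the observation that symmetrization makes the averaging inequality of HPS reversible.

Recent papers develop proportional veto for committees with ranked ballots [Aziz et al., 2026] and for collective consent [Dong et al., 2026]. They concern different models, and we know of no proof of the results below other than that of HPS.

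## 2 Single-Winner Voting

### 2.1 Preliminaries

An *instance* has a set $N$ of $n\ge1$ voters, a set $M$ of $m\ge1$ candidates, and a ballot $A_i\subseteq M$ for each voter $i$. The *flexibility* of $i$ is $f_i:=|A_i|/m$, and $N_a$ is the set of voters who approve candidate $a$. A *rule* maps each instance to a candidate.

For $s\in(0,1)$, call voter $i$ an *$s$-objector* to $a$ if $f_i\ge s$ and $a\notin A_i$. Let $\mathrm{FVR}(R,s)$ be the supremum, over all instances, of the fraction of voters who are $s$-objectors to the candidate chosen by $R$. Equivalently, it is the least $r$ such that every group of more than $rn$ voters, all $s$-flexible, always contains a voter who approves the winner. A rule is *FVR-optimal* if $\mathrm{FVR}(R,s)=1-s$ for every $s\in(0,1)$.

Let $F:=\mathbb Q\cap(0,1)$. A *weight function* is a map $w:F\to\mathbb R_{\ge0}$ that is not identically zero. Empty and full ballots do not distinguish between candidates, so we set $w(0)=w(1)=0$. The *score* of $a$ is $\sum_{i\in N_a}w(f_i)$, and a *scoring rule* $R^w$ is any rule that always selects a candidate of maximum score [Fishburn, 1979]. The rule $R_{\mathrm{OPT}}$ uses $w(f)=1/(1-f)$ on $F$.

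The *surplus* $\Delta(a)$ is the score of $a$ minus the average score of all candidates. Voter $i$ adds $f_iw(f_i)$ to the average, so
$$
\Delta(a)=\sum_{i\in N_a}(1-f_i)\,w(f_i)\;-\;\sum_{i\notin N_a}f_i\,w(f_i).\tag{1}
$$
The candidate chosen by $R^w$ has nonnegative surplus.

### 2.2 Lower Bound

We start with the bound that applies to all rules.

**Theorem 2.1.** *Every rule $R$ satisfies $\mathrm{FVR}(R,s)\ge1-s$ for every $s\in(0,1)$.*

*Proof.* Take a fraction $\ell/m\in[s,1)$. Let $N=M=\mathbb Z/m\mathbb Z$ and $A_i=\{i+1,\dots,i+\ell\}$. Every candidate has exactly $m-\ell$ $s$-objectors, so $\mathrm{FVR}(R,s)\ge1-\ell/m$. The fraction $\ell/m$ can be chosen arbitrarily close to $s$. ∎

### 2.3 Optimal Scoring Rule

The main theorem can now be read off from (1).

**Theorem 2.2.** *For every $s\in(0,1)$, we have $\mathrm{FVR}(R_{\mathrm{OPT}},s)=1-s$.*

*Proof.* Let $b$ be the number of $s$-objectors to the winner $a$. Each of them contributes at most $-s/(1-s)$ to (1), and every other voter contributes at most $1$. Hence
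$$
0\le\Delta(a)\le(n-b)-\frac{bs}{1-s}=n-\frac{b}{1-s},
$$
so $b\le(1-s)n$. Theorem 2.1 gives the matching lower bound. ∎

### 2.4 General Weight Function Analysis

To handle other weight functions, we show that a worst-case instance only needs a candidate with positive surplus.

**Lemma 2.3.** *Fix a weight function $w$ and $s\in(0,1)$. Suppose that in some instance, $\Delta(a)>0$ and an $r$-fraction of the voters are $s$-objectors to $a$. Then $\mathrm{FVR}(R^w,s)\ge r$.*

*Proof.* Place the $m-1$ rivals of $a$ on a circle, and replace each ballot by its $m-1$ rotations, keeping $a$ fixed. Rotating a ballot changes neither its size nor whether it contains $a$. Thus the fraction of $s$-objectors is still $r$, and by (1), $a$ is still above average. By symmetry, all rivals now have the same score, which must then be below average. So $a$ is the unique winner. ∎

**Theorem 2.4.** *Let $w$ be a weight function and $s\in(0,1)$. Put*
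$$
\rho:=\sup_{f\in F}\,(1-f)\,w(f),\qquad \varphi_s:=\inf_{g\in F,\ g\ge s}g\,w(g).
$$
*Then $\mathrm{FVR}(R^w,s)=\rho/(\rho+\varphi_s)$, where the ratio is read as $1$ if $\rho=\infty$.*

*Proof.* Note that $\rho>0$ and $0\le\varphi_s<\infty$. For the upper bound, we may assume $\rho<\infty$. If an $r$-fraction of the voters are $s$-objectors to the winner, then (1) gives $0\le(1-r)\rho-r\varphi_s$, that is, $r\le\rho/(\rho+\varphi_s)$.

Conversely, take positive integers $x,y$ with $y/(x+y)<\rho/(\rho+\varphi_s)$. Then $x\rho>y\varphi_s$, so there are $f,g\in F$ with $g\ge s$ and
$$
x\,(1-f)\,w(f)>y\,g\,w(g).
$$
Let $m$ be a common denominator of $f$ and $g$, and fix a candidate $a$. Let $x$ voters approve any $fm$ candidates including $a$, and let $y$ voters approve any $gm$ candidates other than $a$. The displayed inequality says that $\Delta(a)>0$, so Lemma 2.3 gives $\mathrm{FVR}(R^w,s)\ge y/(x+y)$. Such fractions come arbitrarily close to $\rho/(\rho+\varphi_s)$. ∎

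If $w$ is nondecreasing on $F$, then $\varphi_s=s\,w(s)$, where for irrational $s$ we read $w(s)$ as the limit from the right. The guarantees of the other rules studied by HPS follow by substitution.

| Rule | $w(f)$ | $\rho$ | $\varphi_s$ | $\mathrm{FVR}(R^w,s)$ |
|---|---|---|---|---|
| $s$-threshold | $\mathbb I[f\ge s]$ | $1-s$ | $s$ | $1-s$ |
| Approval voting | $1$ | $1$ | $s$ | $\frac1{1+s}$ |
| $p$-power, $p>0$ | $f^p$ | $\frac{p^p}{(1+p)^{1+p}}$ | $s^{1+p}$ | $\frac{p^p}{p^p+(s(1+p))^{1+p}}$ |

The last row uses the fact that $(1-f)f^p$ peaks at $f=p/(1+p)$. The formula also identifies the optimal weights.

**Theorem 2.5.** *A scoring rule $R^w$ is FVR-optimal if and only if there is $c>0$ with $w(f)=c/(1-f)$ for all $f\in F$.*

*Proof.* Scaling $w$ does not change the winners, so sufficiency is Theorem 2.2. If $R^w$ is FVR-optimal, Theorem 2.4 forces $\rho<\infty$ and $\varphi_s=\rho s/(1-s)$ for all $s$. For each $f\in F$, the definitions of $\varphi_f$ and $\rho$ then give
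$$
\rho=\frac{1-f}{f}\,\varphi_f\le(1-f)\,w(f)\le\rho .
$$
Hence $w(f)=\rho/(1-f)$. ∎

## 3 Multi-Winner Voting

### 3.1 Preliminaries

Fix integers $1\le t\le k<m$. A rule now selects a *committee*, meaning a set $W$ of $k$ candidates. Voter $i$ *$t$-disapproves* $W$ if $|A_i\cap W|<t$. Let $\mathrm{FVR}(R,s,t,m)$ be the supremum, over instances with $m$ candidates, of the fraction of voters who are $s$-flexible and $t$-disapprove the committee chosen by $R$.

Write $h(P,K,d;z)=\binom Kz\binom{P-K}{d-z}/\binom Pd$ for the probability that a uniformly random $d$-subset of a $P$-set contains exactly $z$ of $K$ marked elements. It is zero for impossible values of $z$. A voter with $\ell$ approvals $t$-disapproves a uniformly random committee with probability
$$
q(\ell):=\sum_{z=0}^{t-1}h(m,\ell,k;z).
$$
Enlarging a ballot cannot create a $t$-disapproval, so $q$ is nonincreasing.

### 3.2 Lower Bound

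For completeness, we recall the following bound together with the argument of HPS.

**Theorem 3.1.** *For $1\le t\le k<m$ and $s\in(0,1)$, every rule $R$ satisfies $\mathrm{FVR}(R,s,t,m)\ge q(\lceil sm\rceil)$.*

*Proof.* Take one voter for each ballot of size $\lceil sm\rceil$. By symmetry, the fraction of voters who $t$-disapprove a committee is the same for all committees. It therefore equals its average, $q(\lceil sm\rceil)$. ∎

### 3.3 Simultaneously-Optimal Rules

Write $q_i:=q(|A_i|)$. The sequential rule $R^{k,t}_{\mathrm{alg}}$ of HPS starts from $C=\emptyset$ and runs for rounds $j=1,\dots,k$. In round $j$, call voter $i$ *active* if $q_i>0$ and she approves some but not all of $M\setminus C$. An active voter receives weight
$$
w_i:=\frac{h\bigl(m-j-1,\ |A_i\setminus C|-1,\ k-j;\ t-1-|A_i\cap C|\bigr)}{q_i}.
$$
The other voters, for whom this expression is undefined, receive weight $0$. The rule adds to $C$ a candidate $a\notin C$ maximizing $\sum_{i\in N_a}w_i$, and returns $C$ after round $k$. It runs in polynomial time.

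Like HPS, we use the method of conditional expectations [Erdős and Selfridge, 1973]. The new step is the swap that explains the weights.

**Theorem 3.2.** *For $1\le t\le k<m$ and every $s\in(0,1)$, we have $\mathrm{FVR}(R^{k,t}_{\mathrm{alg}},s,t,m)=q(\lceil sm\rceil)$.*

*Proof.* Let $L(W)$ be the sum of $1/q_i$ over the voters who $t$-disapprove $W$; all of them have $q_i>0$. An $s$-flexible voter has $q_i\le q(\lceil sm\rceil)$, so at most $q(\lceil sm\rceil)\,L(W)$ such voters $t$-disapprove $W$. In view of Theorem 3.1, it suffices to show that the output satisfies $L\le n$.

Let $\Phi(C)$ be the average of $L$ over the committees containing $C$. Then $\Phi(\emptyset)\le n$, and for $|C|<k$, $\Phi(C)$ is the average of $\Phi(C\cup\{a\})$ over $a\notin C$. So it is enough that each round picks $a$ to minimize $\Phi(C\cup\{a\})$.

Consider round $j$ and a voter $i$ with $q_i>0$. By symmetry, her contribution to $\Phi(C\cup\{a\})$ depends on $a$ only through whether $a\in A_i$. It is thus constant if she is inactive. If she is active, take $a,b\notin C$ with $a\in A_i$ and $b\notin A_i$. Draw a uniformly random committee $W\supseteq C\cup\{a\}$, and swap the names $a$ and $b$ to obtain a uniformly random committee containing $C\cup\{b\}$. The swap never removes a $t$-disapproval by $i$, and it creates one exactly when $b\notin W$ and $|A_i\cap W|=t$.

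The event $b\notin W$ has probability $\frac{m-k}{m-j}$. Given this event, $W$ draws its other $k-j$ members uniformly from $m-j-1$ candidates, of which $i$ approves $|A_i\setminus C|-1$. The conditional probability that $|A_i\cap W|=t$ is therefore the numerator of $w_i$. Dividing by $q_i$ and summing over voters, we get, for every $a\notin C$,
$$
\Phi(C\cup\{a\})=\gamma-\frac{m-k}{m-j}\sum_{i\in N_a}w_i ,
$$
where $\gamma$ does not depend on $a$. Since $k<m$, the rule picks a minimizer. ∎

The proof also covers the other simultaneously-optimal rule of HPS, which applies $R_{\mathrm{OPT}}$ with committees in the role of candidates. There the score of $W$ is $\sum_{i:\,q_i>0}1/q_i-L(W)$, so the winner minimizes $L$ and has $L\le\Phi(\emptyset)\le n$.

## 4 Discussion

For single-winner scoring rules, the worst case is governed by the surplus (1), in which the rivals of a candidate do not appear. This also explains the weight $1/(1-f)$. Up to scaling, it is the only choice under which all supporters of a candidate, apart from those who approve everyone, add the same amount to its surplus.

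Lemma 2.3 relies on the fact that permutations fixing a candidate can carry any rival to any other. For committees with $2\le k\le m-2$ this fails, since two rivals may overlap a given committee in different numbers of members. A multi-winner analog of Theorem 2.4 would therefore need a further idea.
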